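# A lower bound for pricing American options by least squares estimates with nonrandom complexity penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak (2009) estimate the continuation values of an American option by penalized least squares. In their main theorem the function spaces and penalties are fixed before the paths are simulated. For regression on a finite state space we prove a worst-case lower bound that holds for all such spaces and penalties at once. It allows the best of polynomially many estimates to be selected afterwards.

We apply it to stationary lattice models with $d\le3$ stocks, an unknown scalar local volatility between 1 and 2, and a nonconstant Lipschitz terminal payoff. The best rate for the squared $L_2$ error that these estimates achieve, uniformly in the volatility and the mesh, is exactly $n^{-4/(4+d)}$. An orthogonal series estimate with a data-dependent basis achieves $(\log n)^{d/2}/n$ from the same data.

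We also show that no nonrandom function space or penalty removes the saturation of smoothing splines. For the periodic Sobolev kernel of order $k>d/2$, arbitrary design distributions and a source condition of any order $r\ge1$, the best rate is exactly $n^{-4k/(4k+d)}$, although $n^{-4kr/(4kr+d)}$ is known to be attainable by other methods.

*AMS classification:* Primary 62G08, 91G60; secondary 60G40, 65C05.

*Key words and phrases:* American options, complexity penalties, local volatility, lower bounds, orthogonal series estimates, saturation, smoothing splines.

## 1 Introduction

Consider an option with exercise dates $0,\dots,T$, discounted payoffs $f_t\ge0$ and a Markov price process $(X_t)$. Its continuation values are $q_T=0$ and

$$q_t(x)=\mathbf E\{\max(f_{t+1},q_{t+1})(X_{t+1})\mid X_t=x\}.\tag{1}$$

They determine both the price and an optimal exercise rule. Following Tsitsiklis and Van Roy (1999) and Longstaff and Schwartz (2001), one usually estimates them by regression on simulated paths.

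Rates of convergence for nonparametric versions of this method were obtained by Egloff (2005), by Egloff, Kohler and Todorovic (2007), and by Kohler and Krzyżak (2009). Theorem 1 of the last paper covers general function spaces and penalties under an entropy condition, and so treats splines, neural networks and smoothing splines together. It requires the spaces to be nonrandom, as Remark 1 there points out. Lower bounds for a particular basis (Glasserman and Yu (2004)) or for all estimates (Belomestny (2011)) do not tell us whether this requirement costs anything.

In this article we show that it can cost a power of $n$, and we determine this power. In a Markov model the same dynamics generate both the design and the regression function, so the design points carry information about $q_t$. A nonrandom penalty ranks the candidate functions in advance. If the truth is the candidate ranked last, another candidate wins by fitting the noise, even when the design points rule it out.

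The closest earlier results concern the saturation of quadratic penalties: see Neubauer (1997) for inverse problems and Li, Zhang and Lin (2023) for kernel ridge regression. They treat one penalty and a given operator or design. Our bound is a worst case over designs and holds for every space and every penalty.

Other suboptimality results restrict the estimate. Birgé and Massart (1993) and Chatterjee (2014) consider least squares over the model itself. Zhang, Wainwright and Jordan (2017) consider separable penalties in linear models, and Celentano and Montanari (2022) and Tan, Yang and Rush (2026) consider convex ones. In classification, Alon et al. (2021) and Asilis et al. (2024) exhibit combinatorial classes on which empirical risk minimization or fixed regularizers fail.

Our proof combines two familiar ideas with Sudakov minoration. One is to study least squares through suprema of the noise, as in Chatterjee (2014). The other is to look at the candidates whose penalty is smaller than that of a given one, as in Dauber et al. (2020).

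**1.1 Notation.** For a probability measure $\mu$, the norm and scalar product of $L_2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. The index $n$ refers to the empirical measure of the design points. Norms and scalar products without an index refer to the uniform distribution on the finite set at hand. We put $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$. Unnumbered positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**1.2 Outline of the paper.** Section 2 introduces the estimates, Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the estimates

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. learning sample. Choose, independently of the data, a finite set $\mathcal P_n$, sets $\mathcal G_p$ of real functions, penalties $pen_p^2:\mathcal G_p\to[0,\infty)$ for $p\in\mathcal P_n$, and a level $\beta_n\in[2,\infty]$. Let

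$$\tilde q_n^{(p)}\in\arg\min_{g\in\mathcal G_p}\Big(\frac1n\sum_{i=1}^n|Y_i-g(X_i)|^2+pen_p^2(g)\Big),\qquad \hat q_n^{(p)}=T_{\beta_n}\tilde q_n^{(p)}.\tag{2}$$

We assume only that the minimizers exist and are chosen measurably. A *penalized least squares estimate* is any estimate of the form $\hat q_n=\hat q_n^{(\hat p)}$. Kohler and Krzyżak (2009) select $\hat p$ on a separate testing sample. Our lower bounds hold for the best $p$, so they cover every selection rule.

For option pricing, put $\hat q_{n,T}=0$ and work backwards. At date $t$, simulate $n$ new independent paths and obtain $\hat q_{n,t}$ by regressing $\max(f_{t+1},\hat q_{n,t+1})(X_{t+1})$ on $X_t$.

We will use two particular estimates on the lattice

$$\mathcal S_M=\Big\{\frac1{2M},\frac3{2M},\dots,\frac{2M-1}{2M}\Big\}^d\qquad(M\ge2).$$

Write $y\sim x$ for nearest neighbours in $\mathcal S_M$, and set

$$\Delta u(x)=M^2\sum_{y\sim x}(u(y)-u(x)),\qquad \mathcal E(u,v)=\langle-\Delta u,v\rangle .$$

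For $J\le M$ let $V_J$ be the span of the functions $\prod_{i=1}^d\cos(\pi j_ix_i)$ with $j\in\{0,\dots,J-1\}^d$.

The *cosine estimate* is (2) with the single space $V_J$, where $J=\min\{M,\lceil n^{1/(4+d)}\rceil\}$, with no penalty and with $\beta_n=2$.

The *orthogonal series estimate* uses $J=\min\{M,\lceil n^{1/4}\rceil\}$. It is zero if $\|\cdot\|_n$ is not a norm on $V_J$. Otherwise choose a basis $(\hat\varphi_j)$ of $V_J$ that is orthonormal for $\langle\cdot,\cdot\rangle_n$ and orthogonal for $\mathcal E$, as in Demmler and Reinsch (1975). Put $\hat\lambda_j=\mathcal E(\hat\varphi_j,\hat\varphi_j)$ and

$$\hat q_n=T_2\Bigg(\sum_{j:\ \hat\lambda_j\le4\log n}\Big(\frac1n\sum_{i=1}^nY_i\hat\varphi_j(X_i)\Big)\hat\varphi_j\Bigg).\tag{3}$$

This is also a truncated least squares estimate, but its function space depends on the design points.

## 3 Theoretical results

### 3.1 Main result

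Let $\kappa\ge1$, and let $\nu$ be a probability measure on a set $\mathcal S$ of $N$ points. Let $\mathbf P_\theta$ ($\theta\in\Theta$) be finitely many distributions of $(X,Y)$ on $\mathcal S\times[-1,1]$, with regression functions $q_\theta$. We assume:

**(A1)** For all $x\in\mathcal S$ and $\theta\in\Theta$,
$$\nu(x)\ge\frac1{\kappa N},\qquad \frac1\kappa\le\frac{\mathbf P_\theta\{X=x\}}{\nu(x)}\le\kappa,\qquad \mathbf{Var}_\theta(Y\mid X=x)\ge\frac1\kappa .$$

**(A2)** For some $\epsilon>0$ and all $\theta\ne\theta'$, we have $\epsilon\le\|q_\theta-q_{\theta'}\|_\nu\le\kappa\epsilon$.

**Theorem 1.** *There is a constant $c_0>0$, depending only on $\kappa$, with the following property. Assume (A1) and (A2), put $H=\log|\Theta|$, and suppose that*

$$NH\le n\qquad\text{and}\qquad\max\{n\epsilon^2,\ \log(2N),\ \log|\mathcal P_n|\}\le c_0H.\tag{4}$$

*Then for every choice of the spaces and penalties in (2) there is a $\theta\in\Theta$ with*

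$$\mathbf P_\theta\Big\{\min_{p\in\mathcal P_n}\|\hat q_n^{(p)}-q_\theta\|_\nu^2\le c_0\,\epsilon^2\,\frac HN\Big\}\le e^{-c_0H}.$$

The assumptions resemble those of Fano's method, but the distributions need not be hard to distinguish. The design may vary with $\theta$ so strongly that the design points alone identify $\theta$ with high probability.

### 3.2 Application to local volatility models

Let $d\le3$ and $\sigma:\mathcal S_M\to[1,2]$. The price process jumps from $x$ to each neighbour at rate $M^2\sigma^2(x)/2$. This is the lattice version of $dX=\sigma(X)\,dW$ with reflection at the boundary of the unit cube. We start it in its stationary distribution $\mu\propto\sigma^{-2}$ and allow exercise at times $0,1,\dots,T$, where $T\ge1$. The payoffs are functions $f_t:[0,1]^d\to[0,1]$. Estimates may depend on $M$ and on the payoffs, but they see $\sigma$ only through the simulated paths.

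**Corollary 1.** *Let $d\le3$, and let $f_T$ be Lipschitz continuous and nonconstant. There is a $c>0$ such that for every sufficiently large $n$ the following holds with some $M\asymp n^{1/(4+d)}$. For every penalized least squares estimate with $\log|\mathcal P_n|\le c\,n^{d/(4+d)}$ there is a volatility $\sigma$ with*

$$\mathbf P\Big\{\|\hat q_{n,T-1}-q_{T-1}\|_\mu^2\ge c\,n^{-4/(4+d)}\Big\}\ge1-\exp\big(-c\,n^{d/(4+d)}\big).$$

A put on the average of the stocks with strike $1/2$ is an example. The next result shows that the bound is sharp for the estimates (2), and that a data-dependent space does much better.

**Theorem 2.** *Let $d\le3$. There is an absolute constant $C$ such that for all $n,M\ge2$, all $\sigma$ and payoffs as above, and all $t<T$:*

*(a) the cosine estimate satisfies $\ \mathbf E\|\hat q_{n,t}-q_t\|_\mu^2\le C(T-t)^2\,n^{-4/(4+d)}$;*

*(b) the orthogonal series estimate satisfies $\ \mathbf E\|\hat q_{n,t}-q_t\|_\mu^2\le C(T-t)^2\,(\log n)^{d/2}/n$.*

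The exponent $4/(4+d)$ is that of Corollary 3 in Kohler and Krzyżak (2009) with $k^*=2$. No other nonrandom spaces or penalties improve it on these models. For three stocks the best rate of the estimates (2) is $n^{-4/7}$, while (3) is within a logarithmic factor of $1/n$.

### 3.3 Application to the saturation of smoothing splines

Now let $d$ be arbitrary and $k>d/2$. On $[0,1)^d$ consider the periodic Sobolev kernel

$$K(x,y)=c_K\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-k}\cos\big(2\pi j^T(x-y)\big),$$

normalized so that $K(x,x)=1$. Put $L_\mu h=\int K(\cdot,y)h(y)\,\mu(dy)$.

For $r\ge1$ let $\mathcal D_r$ consist of all distributions of $(X,Y)$ with $|Y|\le1$ whose regression function satisfies the source condition $q=L_\mu^rh$ with $\|h\|_\mu\le1$. Here $\mu$ is the distribution of $X$, which is arbitrary. Source conditions relative to an unknown design are standard in kernel regression (Caponnetto and De Vito (2007)).

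**Corollary 2.** *Let $r\ge1$ and $\psi_n=n^{-4k/(4k+d)}$. There is a $c>0$ such that every sequence of penalized least squares estimates with $\log|\mathcal P_n|=o(n^{d/(4k+d)})$ has the following properties.*

*(a) For all sufficiently large $n$, $\ \sup_{\mathcal D_r}\mathbf E\|\hat q_n-q\|_\mu^2\ge c\,\psi_n$.*

*(b) For every sequence of positive numbers $a_n\to0$ there is a single distribution in $\mathcal D_r$ with*
$$\limsup_{n\to\infty}\mathbf P\{\|\hat q_n-q\|_\mu^2\ge a_n\psi_n\}=1.$$

For comparison we recall the upper bound of Blanchard and Mücke (2018). Suppose that the $i$-th eigenvalue of $L_\mu$ is at most $Ci^{-b}$ with $b>1$. Then a suitably tuned spectral regularization method of qualification at least $r$ has expected squared $L_2$ error $O(n^{-2br/(2br+1)})$, uniformly under the source condition above.

Here the eigenvalue bound holds with $b=2k/d$ for every $\mu$. Indeed, the frequencies $|j|\le s$ contribute an operator of rank $O(s^d)$, and the others contribute a positive operator of trace $O(s^{d-2k})$.

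The smoothing spline, whose penalty is a multiple of the squared Sobolev norm defined by $K$, has qualification one. It therefore attains $\psi_n$ on $\mathcal D_r\subseteq\mathcal D_1$, and by Corollary 2 it is rate optimal among the estimates (2). Spectral cut-off, an orthogonal series estimate in the eigenvectors of the kernel matrix, attains $n^{-4kr/(4kr+d)}$. Hence for $r>1$ no estimate covered by Corollary 2 attains the minimax rate.

### 3.4 Remarks

**Remark 1.** Our lower bounds use discrete designs, which the theory of Kohler and Krzyżak (2009) allows. Some use of atoms is unavoidable if the function spaces are unrestricted.

To see this, let $Y\in\{-1,1\}$ and take any estimate that is symmetric in the observations and has values in $(-1,1)$. For each possible sample with distinct design points, redefine its output at these points to equal the responses. Let $\mathcal G$ be the set of all resulting functions. If $X$ has no atoms, then almost surely exactly one member of $\mathcal G$ interpolates the sample, and it equals the given estimate almost everywhere.

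**Remark 2.** Corollary 1 is a worst-case statement in which the process depends on $n$. It concerns the continuation value at date $T-1$ and gives no lower bound for the error of the price. Theorem 1 does not cover linear combinations of several fits. Nor does it cover the Haar estimate of Kohler and Krzyżak (2009), whose penalty depends on the design.

## 4 Proofs

### 4.1 A lemma on the noise

We use two results of Talagrand, both with universal constants.

*Concentration* (Talagrand (1996)). If $\xi_1,\dots,\xi_n$ are independent, $|\xi_i|\le2$, and $F$ is convex and $L$-Lipschitz for the Euclidean norm, then
$$\mathbf P\{|F(\xi)-\mathbf EF(\xi)|\ge s\}\le C\exp(-cs^2/L^2).$$

*Sudakov minoration for random signs* (Talagrand (1993)). Suppose $t_1,\dots,t_m\in\mathbb R^n$ have mutual Euclidean distances at least $a$ and entries bounded by $b$ in absolute value. Then independent symmetric signs $\varepsilon_i$ satisfy
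$$\mathbf E\max_{l\le m}\sum_i\varepsilon_it_{l,i}\ge c\min\{a\sqrt{\log m},\ a^2/b\}.$$

By a comparison of volumes, (A2) implies $|\Theta|\le(1+2\kappa)^N$. Hence

$$H\le2\kappa N.\tag{5}$$

**Lemma 1.** *Assume (A1), (A2) and $NH\le n$. Let $\theta\in\Theta'\subseteq\Theta$ with $\log|\Theta'|\ge H/2>0$. Put $\xi_i=Y_i-q_\theta(X_i)$ and $Z(u)=\frac1n\sum_i\xi_iu(X_i)$. There are $c_1,C_1>0$, depending only on $\kappa$, such that with $\mathbf P_\theta$-probability at least $1-C_1Ne^{-c_1H}$*

$$\frac1{2\kappa}\|u\|_\nu^2\le\|u\|_n^2\le2\kappa\|u\|_\nu^2\quad\text{for all }u,\tag{6}$$

$$|Z(u)|\le C_1\sqrt{N/n}\,\|u\|_\nu\quad\text{for all }u,\tag{7}$$

$$\max_{\theta'\in\Theta'}Z(q_{\theta'}-q_\theta)\ge c_1\epsilon\sqrt{H/n}.\tag{8}$$

**Proof.** The number $n_x$ of design points equal to $x$ is binomial with mean at least $n/(\kappa^2N)\ge H/\kappa^2$. By Chernoff's bound, all $n_x$ lie between half and twice their means, except with probability at most $2Ne^{-H/(8\kappa^2)}$. This gives (6). From now on we condition on design points for which (6) holds.

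Let $F=\sup_{\|u\|_\nu\le1}|Z(u)|$. Then
$$\mathbf EF^2=\sum_x\frac{\mathbf E\big(\sum_{i:X_i=x}\xi_i\big)^2}{n^2\nu(x)}\le\sum_x\frac{n_x}{n^2\nu(x)}\le\frac{2\kappa N}n.$$
As a function of $\xi$, $F$ is convex and $\sqrt{2\kappa/n}$-Lipschitz. By concentration and (5), inequality (7) fails with probability at most $Ce^{-cH}$.

For (8), write $\xi_i=Q_i(U_i)$ with quantile functions $Q_i$ and independent uniform variables $U_i$. Put $\varepsilon_i=\operatorname{sign}(U_i-1/2)$. Since $\xi_i$ is centred, $\mathbf E\{\xi_i\mid\varepsilon_i\}=\alpha_i\varepsilon_i$, where
$$\alpha_i=\mathbf E|\xi_i-Q_i(1/2)|\in\Big[\frac1{2\kappa},2\Big].$$
The lower bound uses (A1) and $|\xi_i-Q_i(1/2)|\le2$.

Consider the vectors $\big(\alpha_i(q_{\theta'}-q_\theta)(X_i)\big)_{i\le n}$ for $\theta'\in\Theta'$. By (6) and (A2) their mutual distances are at least $c\epsilon\sqrt n$. Their entries are bounded by $C\epsilon\sqrt N$, because $\|u\|_\infty\le\sqrt{\kappa N}\|u\|_\nu$. Jensen's inequality and Sudakov minoration yield
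$$\mathbf E\max_{\theta'\in\Theta'}Z(q_{\theta'}-q_\theta)\ge c\,\epsilon\min\Big\{\sqrt{\frac Hn},\frac1{\sqrt N}\Big\}=c\,\epsilon\sqrt{\frac Hn}.$$
The maximum is convex and $C\epsilon/\sqrt n$-Lipschitz in $\xi$. So it falls below half of this bound with probability at most $Ce^{-cH}$. □

### 4.2 Proof of Theorem 1

Put $\delta^2=c_0\epsilon^2H/N$. For small $c_0$, (4) and (5) give $\delta\le\epsilon$ and
$$\kappa N\delta^2\le\kappa c_0^2H^2/n\le2\kappa^2c_0^2<1.$$
Let $A_{\theta,p}$ be the event $\|\hat q_n^{(p)}-q_\theta\|_\nu\le\delta$. On this event $|\hat q_n^{(p)}|<2$ on $\mathcal S$, so the truncation is inactive there. Assume that the theorem fails.

*In the first step we choose a parameter and a distribution.* For each $\theta$, some $p$ satisfies $\mathbf P_\theta(A_{\theta,p})>e^{-2c_0H}$. One value of $p$ does so for all $\theta$ in a set $\Theta'$ with $|\Theta'|\ge e^{(1-c_0)H}\ge e^{H/2}$. Fix this $p$. For $\theta'\in\Theta'$ the number
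$$\pi(\theta')=\inf\{pen_p^2(g):g\in\mathcal G_p,\ \|g-q_{\theta'}\|_\nu\le\delta\}$$
is finite. Let $\theta$ maximize $\pi$ on $\Theta'$.

By (4), $N\le e^{c_0H}$ and $H\ge(\log2)/c_0$. Thus $C_1Ne^{-c_1H}\le e^{-2c_0H}$ for small $c_0$. By Lemma 1, there is an outcome in $A_{\theta,p}$ for which (6)–(8) hold. We fix it.

*In the second step we find a function with a smaller criterion than the minimizer.* Up to a term that does not depend on $g$, the criterion in (2) is
$$\Phi(g)=\|g-q_\theta\|_n^2-2Z(g-q_\theta)+pen_p^2(g).$$
Put $s=\epsilon\sqrt{H/n}$. Then $\delta\sqrt{N/n}=\sqrt{c_0}\,s$ and $\epsilon^2\le\sqrt{c_0}\,s$. By (7),
$$\Phi(\tilde q_n^{(p)})\ge\pi(\theta)-2C_1\sqrt{c_0}\,s.$$

Let $\theta'$ attain the maximum in (8). Every $g\in\mathcal G_p$ with $\|g-q_{\theta'}\|_\nu\le\delta$ satisfies
$$\Phi(g)\le2\kappa(\kappa\epsilon+\delta)^2-2c_1s+2C_1\sqrt{c_0}\,s+pen_p^2(g).$$
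Take the infimum over these $g$. Since $\pi(\theta')\le\pi(\theta)$ and $\tilde q_n^{(p)}$ minimizes $\Phi$, we obtain
$$2c_1\le(4C_1+8\kappa^3)\sqrt{c_0}.$$
This is false for small $c_0$. □

### 4.3 A deterministic lemma

Both corollaries use the following way of verifying (A2). Let $\mathcal S$ have $N$ points, and put $\rho_\theta=1+\theta/2$ for $\theta\in\{-1,1\}^{\mathcal S}$.

Recall that an ellipsoid with semi-axes at most $Ci^{-b}$, where $b>1/2$, can be covered by $\exp(C'(1+\eta^{-1/b}))$ balls of radius $\eta$. The constant $C'$ does not depend on the dimension (Wainwright (2019), Example 5.12).

**Lemma 2.** *Fix $b>1/2$, $B\ge1$, $l\in\mathbb N$ and a function $\Gamma:(0,\infty)\to\mathbb N$. Let $G$ be a symmetric operator on $\mathbb R^{\mathcal S}$ whose $i$-th largest eigenvalue lies in $[i^{-b}/B,\,Bi^{-b}]$. For each $\theta$ let $z_\theta\in[-B,B]^l$ and $u_\theta\in\mathbb R^{\mathcal S}$ be given, with $\|u_\theta\|_\infty\le B$ and $\|u_\theta\|\ge1/B$. Assume that for each $\eta>0$ the $u_\theta$ can be covered by $\Gamma(\eta)$ balls of radius $\eta$.*

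*Then for $N\ge N_0$ there is a set $\Theta$ with $\log|\Theta|\ge cN$ such that distinct $\theta,\theta'\in\Theta$ satisfy*
$$cN^{-b}\le\|G(\rho_\theta u_\theta)-G(\rho_{\theta'}u_{\theta'})\|\le CN^{-b},\qquad\|z_\theta-z_{\theta'}\|_\infty\le N^{-b-1}.$$
*Here $c,C,N_0$ depend only on $b,B,l,\Gamma$.*

**Proof.** Let $\eta=1/(72B^3)$. There is a set $\Theta_1$ of at least $2^N/\Gamma(\eta)$ indices whose $u_\theta$ lie within $2\eta$ of one of them, say $u$. The bounds on $u$ show that $E=\{x:|u(x)|\ge1/(2B)\}$ has at least $N/(2B^4)$ points.

By Hoeffding's inequality, at most $2^Ne^{-|E|/8}$ sign vectors differ from a given one at fewer than $|E|/4$ points of $E$. Greedy selection therefore gives a set $\Theta_2\subseteq\Theta_1$ with
$$|\Theta_2|\ge e^{N/(16B^4)}/\Gamma(\eta)$$
whose elements differ pairwise at $|E|/4$ or more points of $E$. For distinct elements of $\Theta_2$,
$$\|\rho_\theta u_\theta-\rho_{\theta'}u_{\theta'}\|\ge\|(\rho_\theta-\rho_{\theta'})u\|-6\eta\ge\frac1{6B^3}-6\eta=\frac1{12B^3}.$$
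The smallest eigenvalue of $G$ is at least $N^{-b}/B$, which gives the lower bound.

All $G(\rho_\theta u_\theta)$ lie in an ellipsoid with semi-axes at most $2B^2i^{-b}$. For large $C$ and $N$, it is covered by $e^{N/(64B^4)}$ balls of radius $CN^{-b}/2$. The cube $[-B,B]^l$ is covered by polynomially many cubes of side $N^{-b-1}$. Some pair of a ball and a cube thus contains the images of at least $e^{N/(32B^4)}$ elements of $\Theta_2$, if $N$ is large. These elements form $\Theta$. □

### 4.4 Proof of Corollary 1

*In the first step we collect spectral facts that hold for every $\sigma$.* Let $N=M^d$. The normalized cosine products $e_j$, $j\in\{0,\dots,M-1\}^d$, form an orthonormal basis on $\mathcal S_M$. They satisfy $|e_j|\le2^{d/2}$ and
$$-\Delta e_j=\ell_je_j,\qquad\ell_j=4M^2\sum_{i=1}^d\sin^2\frac{\pi j_i}{2M}\in[4|j|^2,\pi^2|j|^2].$$
Put $\|u\|_*^2=\|u\|^2+\|\Delta u\|^2$. Since $d\le3$,

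$$\sum_j(1+\ell_j^2)^{-1}\le C,\qquad\text{and hence}\qquad\|u\|_\infty\le C\|u\|_*.\tag{9}$$

Let $\rho=2/\sigma^2$, and let $\bar\rho$ be its average over $\mathcal S_M$. The density of $\mu$ with respect to the uniform distribution is $w=\rho/\bar\rho\in[1/4,4]$. The operator $A=-w^{-1}\Delta$ satisfies $\langle Au,v\rangle_\mu=\mathcal E(u,v)$. The transition operator between two exercise dates is
$$P=e^{-\tau A},\qquad\tau=1/\bar\rho\in[1/2,2].$$

Let $\varphi_i$ be $L_2(\mu)$-orthonormal eigenfunctions of $A$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots$. The min-max principle gives $\lambda_i\asymp i^{2/d}$ for $i\ge2$, uniformly in $M$ and $\sigma$. The functions $\lambda^se^{-\tau\lambda}$ with $s=0,1,2$ are bounded on $[0,\infty)$, and $-\Delta=wA$. Therefore

$$\|Pv\|_*+\|APv\|_*\le C\|v\|_\infty.\tag{10}$$

*In the second step we verify (A1), with $\nu$ uniform.* At date $T-1$ the response is $Y=f_T(X_T)$. Only the variance bound needs an argument. Since $f_T$ is continuous and nonconstant, its variance under $\nu$ is bounded below for large $M$. So it suffices to show

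$$\mathbf P\{X_T=y\mid X_{T-1}=x\}\ge c/N\qquad(x,y\in\mathcal S_M).\tag{11}$$

Identify $\mathcal S_M$ with $\{1,\dots,M\}^d$ and extend $\rho$ to $\mathbb Z^d$ by repeated reflection. Give each edge of $\mathbb Z^d$ weight 1, and attach to $x$ a loop of weight $8d\rho(x)-2d\in[2d,14d]$. Run the random walk on this weighted graph at the jump times of a Poisson process of rate $8dM^2$. Folding it back into the cube gives our process.

The graph satisfies volume doubling, the Poincaré inequality and uniform ellipticity with loops, with constants depending only on $d$. By Theorem 1.7 of Delmotte (1999), its $s$-step transition probabilities are at least $cs^{-d/2}\exp(-C|x-y|_1^2/s)$ whenever $|x-y|_1\le s$. With probability at least $1/2$, the number of steps in one time unit lies in $[4dM^2,12dM^2]$. Since $|x-y|_1\le dM$ in the cube, (11) follows.

*In the third step we verify (A2).* Take $\sigma_\theta^2=2/\rho_\theta\in\{4/3,4\}$. Let $q_\theta=P_\theta f_T$ and $u_\theta=\tau_\theta A_\theta q_\theta$, so that $-\Delta q_\theta=\rho_\theta u_\theta$. Define $Ge_0=e_0$ and $Ge_j=e_j/\ell_j$ for $j\ne0$. Then
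$$q_\theta=z_\theta+G(\rho_\theta u_\theta),\qquad z_\theta=\langle q_\theta,1\rangle\in[0,1].$$
By (9) and (10), the $u_\theta$ are uniformly bounded and lie in an ellipsoid with semi-axes at most $Ci^{-2/d}$.

It remains to bound $\|u_\theta\|$ from below. Expand $f_T=\sum_ib_i\varphi_i$ in the eigenfunctions of $A_\theta$. For large $M$,
$$\sum_{i\ge2}b_i^2=\mathbf{Var}_\mu(f_T)\ge c_2,\qquad\sum_i\lambda_ib_i^2=\mathcal E(f_T,f_T)\le C_2,$$
where the second bound uses Lipschitz continuity. The indices $i\ge2$ with $\lambda_i\le2C_2/c_2$ thus contribute at least $c_2/2$ to the first sum. Consequently
$$\|u_\theta\|_\mu^2=\sum_i(\tau\lambda_ie^{-\tau\lambda_i})^2b_i^2\ge c.$$

Lemma 2 with $b=2/d$ now gives a family satisfying (A2), with $\epsilon\asymp M^{-2}$, $H\asymp M^d$ and $\kappa$ independent of $M$.

Choose $M=\lceil Dn^{1/(4+d)}\rceil$, with $D$ so large that $n\epsilon^2\le c_0H$. Since $d\le3$, we have $NH=o(n)$, so (4) holds for large $n$. Theorem 1 and $w\ge1/4$ give the assertion. □

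### 4.5 Proof of Theorem 2

Fix $t$ and condition on the paths used at later dates. Put $v=\max(f_{t+1},\hat q_{n,t+1})$, which has values in $[0,2]$. The regression function at date $t$ is $q=Pv$. By (1) and stationarity,
$$\|q-q_t\|_\mu\le\|\hat q_{n,t+1}-q_{t+1}\|_\mu.$$
By Minkowski's inequality and induction, it suffices to bound $\mathbf E\|\hat q_{n,t}-q\|_\mu^2$ by the stated rates without the factor $(T-t)^2$.

*In the first step we treat least squares on a subspace of $V_J$.* Let $\Pi$ be the orthogonal projection onto $V_J$ for the uniform distribution. It commutes with $\Delta$, and
$$\|u-\Pi u\|\le\eta\|\Delta u\|,$$
where $\eta=J^{-2}$ if $J<M$ and $\eta=0$ if $J=M$.

Let $\Omega$ be the event that $\frac12\|u\|_\mu^2\le\|u\|_n^2\le\frac32\|u\|_\mu^2$ for all $u\in V_J$. For a space of dimension $m$ on which $\|u\|_\infty^2\le B\|u\|_\mu^2$, this event fails with probability at most $2me^{-cn/B}$ (Cohen, Davenport and Leviatan (2013), Theorem 1). Here $m=J^d\le8n^{3/4}$ and $B\le CJ^d$, so $\mathbf P(\Omega^c)\le C/n$. On $\Omega$,

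$$\tfrac18\|u\|^2\le\|u\|_n^2\le6\|u\|^2\qquad(u\in V_J).\tag{12}$$

On $\Omega$, both estimates have the form $T_2\hat\Pi Y$. Here $\hat\Pi$ is the least squares fit in a subspace $W\subseteq V_J$ that is determined by the design points. With $\xi_i=Y_i-q(X_i)$,
$$\hat\Pi Y-\Pi q=\hat\Pi\xi+\hat\Pi(q-\Pi q)-(I-\hat\Pi)\Pi q.$$
Given the design points, $\|\hat\Pi\xi\|_n^2$ has mean at most $\dim W/n$. Using (10), we obtain

$$\mathbf E\|\hat q_{n,t}-q\|_\mu^2\le C\Big(\frac1n+\eta^2+\mathbf E\Big\{1_\Omega\Big(\frac{\dim W}n+\|(I-\hat\Pi)\Pi q\|_n^2\Big)\Big\}\Big).\tag{13}$$

For the cosine estimate $W=V_J$, so the last term vanishes. This proves (a).

For (b), put $\Lambda=4\log n$ and note that $\eta^2\le1/n$. On $\Omega$, every $u\in W$ satisfies $\mathcal E(u,u)\le6\Lambda\|u\|^2$. Hence
$$\dim W\le\#\{j:\ell_j\le6\Lambda\}\le C(\log n)^{d/2}.$$
Only the last term of (13) is left.

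*In the second step we show that an eigenfunction $\varphi$ of $A$, with eigenvalue $\lambda$ and $\|\varphi\|_\mu=1$, satisfies*

$$\mathbf E\big\{1_\Omega\|(I-\hat\Pi)\Pi\varphi\|_n^2\big\}\le Ce^{\lambda/2}/n.\tag{14}$$

If $\lambda>\Lambda/2$, then $e^{\lambda/2}>n$, and (12) gives the claim. So let $\lambda\le\Lambda/2$, and define
$$b_j=\langle\Pi\varphi,\hat\varphi_j\rangle_n,\qquad R(u)=\langle\varphi,u\rangle_\mu-\langle\Pi\varphi,u\rangle_n.$$
We have
$$\hat\lambda_jb_j=\mathcal E(\Pi\varphi,\hat\varphi_j)=\mathcal E(\varphi,\hat\varphi_j)=\lambda\langle\varphi,\hat\varphi_j\rangle_\mu.$$
Thus $(\hat\lambda_j-\lambda)b_j=\lambda R(\hat\varphi_j)$, and $|b_j|\le2\lambda|R(\hat\varphi_j)|/\hat\lambda_j$ whenever $\hat\lambda_j>\Lambda$. It follows that
$$\|(I-\hat\Pi)\Pi\varphi\|_n\le2\lambda\sup\Big\{R(u):\ u=\sum_{\hat\lambda_j>\Lambda}\frac{s_j}{\hat\lambda_j}\hat\varphi_j,\ \sum_js_j^2\le1\Big\}.$$

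Every such $u$ satisfies $\|u\|_n\le1$, and $\mathcal E(u,h)\le\|h\|_n$ for all $h\in V_J$. Taking $h=-\Delta u\in V_J$ and using (12) gives $\|\Delta u\|^2\le6$. Hence $\|u\|_*^2\le14$. By the Cauchy–Schwarz inequality, on $\Omega$,
$$\|(I-\hat\Pi)\Pi\varphi\|_n^2\le56\lambda^2\sum_{j:\,e_j\in V_J}\frac{R(e_j)^2}{1+\ell_j^2}.$$

The $e_j$ are nonrandom and uniformly bounded. Therefore
$$|\mathbf ER(e_j)|=|\langle\varphi-\Pi\varphi,e_j\rangle_\mu|\le C\eta\lambda,\qquad\mathbf{Var}\,R(e_j)\le C/n.$$
By (9), the left side of (14) is at most $C(1+\lambda)^4/n$, which proves (14).

*In the third step we sum over the eigenfunctions.* We have $q=\sum_ie^{-\tau\lambda_i}\langle v,\varphi_i\rangle_\mu\varphi_i$, with $\tau\ge1/2$ and $|\langle v,\varphi_i\rangle_\mu|\le2$. Minkowski's inequality and (14) give
$$\Big(\mathbf E\big\{1_\Omega\|(I-\hat\Pi)\Pi q\|_n^2\big\}\Big)^{1/2}\le\frac C{\sqrt n}\sum_ie^{-\lambda_i/4}\le\frac C{\sqrt n}.$$
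Inserting this into (13) proves (b). □

### 4.6 Proof of Corollary 2

Since $|K|\le1$, the classes $\mathcal D_r$ decrease in $r$, and we may assume that $r$ is an integer. For a design $\mu$, let $D(\mu)\in\mathcal D_r$ be the distribution with $Y\in\{-1,1\}$ and regression function $q_\mu=\frac12L_\mu^r1$. Its conditional variance is at least $3/4$.

*In the first step we perturb a given design.* Let $\mu^0$ be supported on finitely many points $x_1,\dots,x_l$, and let $0<\omega\le1$. We claim that there is a $c'>0$, depending only on $k,d,r,\mu^0,\omega$, with the following property. For all large $n$, some finitely supported design $\mu=(1-\omega)\mu^0+\omega\mu'$ satisfies

$$\mathbf P_{D(\mu)}\Big\{\min_p\|\hat q_n^{(p)}-q_\mu\|_\mu^2\ge c'\psi_n\Big\}\ge1-\frac1n.\tag{15}$$

Let $U$ be the uniform distribution on $\mathcal S_M$, and let $\bar\rho_\theta$ be the average of $\rho_\theta$. Put
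$$\nu=(1-\omega)\mu^0+\omega U,\qquad\mu_\theta=(1-\omega)\mu^0+\omega\frac{\rho_\theta}{\bar\rho_\theta}U.$$
For large $M$, (A1) holds on the support of $\nu$ with $\kappa$ independent of $M$.

On $\mathcal S_M$, the operator $G=L_U$ is diagonalized by the discrete Fourier transform. Its eigenvalues are
$$c_K\sum_{j'\equiv j\ (\mathrm{mod}\ M)}(1+|j'|^2)^{-k}\asymp(1+|j|^2)^{-k},\qquad j\in\mathbb Z^d\cap(-M/2,M/2]^d.$$
So $G$ is as in Lemma 2 with $b=2k/d$.

Put $v_\theta=\frac12L_{\mu_\theta}^{r-1}1$ and $u_\theta=\omega v_\theta/\bar\rho_\theta$. On $\mathcal S_M$ we have

$$q_{\mu_\theta}=(1-\omega)\sum_{i=1}^l\mu^0(x_i)v_\theta(x_i)K(\cdot,x_i)+G(\rho_\theta u_\theta).\tag{16}$$

The kernel $K$ is continuous on the torus. It is also strictly positive: $(1+|j|^2)^{-k}$ is proportional to $\int_0^\infty s^{k-1}e^{-s}e^{-s|j|^2}ds$, so $K$ is a mixture of heat kernels. Hence the $u_\theta$ are bounded, bounded away from zero and equicontinuous, uniformly in $M$ and $\theta$. The Arzelà–Ascoli theorem supplies the function $\Gamma$.

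Apply Lemma 2 with $z_\theta=(v_\theta(x_i),q_{\mu_\theta}(x_i))_{i\le l}$. By (16), this gives a family satisfying (A2) with $\epsilon\asymp M^{-2k}$ and $H\asymp N\asymp M^d$.

Take $M=\lceil Dn^{1/(4k+d)}\rceil$ with a large constant $D$. Since $k>d/2$, we have $NH=o(n)$, so (4) holds for large $n$. Theorem 1 yields (15). The case $\omega=1$ proves (a).

*In the second step we construct the distribution for (b).* Apply (15) repeatedly. This gives sample sizes $n_1<n_2<\dots$ and designs
$$\mu_j=(1-\omega_j)\mu_{j-1}+\omega_j\mu_j'$$
such that (15) holds for $(n_j,\mu_j)$ with $c'$ replaced by $8a_{n_j}$. This is possible because $a_n\to0$.

We choose $\omega_{j+1}\le\omega_j/4$ after $n_j$ has been fixed. Then $\mu_j$ converges in total variation to a design $\mu$, with $\mu\ge\mu_j/2$ and $\|\mu-\mu_j\|_1\le4\omega_{j+1}$. Moreover,
$$\|q_\mu-q_{\mu_j}\|_\infty\le r\|\mu-\mu_j\|_1.$$

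Take $\omega_{j+1}$ so small that this bound is at most $(a_{n_j}\psi_{n_j})^{1/2}$, and that samples of size $n_j$ from $D(\mu)$ and $D(\mu_j)$ have total variation distance at most $1/n_j$. Under $D(\mu)$ we then have, with probability at least $1-2/n_j$,
$$\min_p\|\hat q_{n_j}^{(p)}-q_\mu\|_\mu^2\ge\tfrac12(\sqrt8-1)^2a_{n_j}\psi_{n_j}\ge a_{n_j}\psi_{n_j}.$$
This proves (b). □
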